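\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\real}{\mathbb{R}}

\begin{document}
\title{Convergence of scalar opinions under topological interactions: the threshold $8/3$ for Krasovskii solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of scalar opinions under topological interactions}
\institute{}
\maketitle

\begin{abstract}
We consider $n$ agents with scalar opinions, each attracted in continuous time by its $k$ nearest neighbors. Convergence was established earlier for $n\le 2k+1$ and for $k=1$. We prove that all Krasovskii solutions converge when $n<\frac83(k+1)$. For these solutions and for large $k$, the bound is optimal up to an additive constant: if $n\ge\frac83k+C$, some Krasovskii solution, which slides along discontinuities, oscillates forever. We also prove that, when $k=2$, all Carath\'eodory solutions converge, whatever the value of $n$.
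\end{abstract}

\section{Introduction}

A person can follow only a few others, however large the surrounding community. A simple way to build this constraint into opinion dynamics is to let each of $n$ agents be attracted by the $k$ agents whose opinions are closest to its own~\cite{Aydogdu}. Such interactions are called \emph{topological}. The most basic question about them is whether opinions eventually settle.

For scalar opinions in continuous time, Ceragioli, Frasca and W.S.~Rossi~\cite{CFR} gave a positive answer in two cases. They showed that piecewise smooth solutions tend to a consensus if $n\le2k+1$, and to a collection of clusters if $k=1$. This paper extends both cases and finds how far the first one can be extended. Since the vector field is discontinuous, the notion of solution matters in each statement.
\begin{itemize}
\item If $n<\frac83(k+1)$, every Krasovskii solution converges, and hence so does every Carath\'eodory solution. The limit consists of one or two clusters, unless some agent ends exactly halfway between the extreme opinions (Theorem~\ref{thm:conv}).
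\item There is an absolute constant $C$ such that, for $k\ge C$ and $n\ge\frac83k+C$, some Krasovskii solution does not converge (Theorem~\ref{thm:osc}). This solution involves sliding motions, and we do not claim that $8/3$ is optimal for the convergence of Carath\'eodory solutions.
\item If $k=2$, every Carath\'eodory solution converges, for every $n$ (Theorem~\ref{thm:two}).
\end{itemize}

The proof for $n\le2k+1$ in~\cite{CFR} rests on the overlap between the neighborhoods of the two extreme agents, which makes the range of opinions contract. For larger $n$ the range need not shrink to a point, and one has to control the agents caught between two clusters. Their interactions are not reciprocal. We show that, for $n<\frac83(k+1)$, their dynamics asymptotically reduces to a cascade of two gradient systems. Slightly above this bound, there are enough agents to close a negative feedback loop.

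The closest subsequent work is by Ceragioli, Frasca, Piccoli and F.~Rossi~\cite{CFPR}, who allow vector opinions. They prove that Krasovskii solutions exist and coincide with Filippov solutions, that Carath\'eodory solutions exist and converge when $k=1$, and that in general solutions need not tend to clustered states. Frasca and F.~Rossi~\cite{FR} obtain existence of Carath\'eodory solutions for $k=2$. We include a short existence proof for scalar opinions and all $k$. Consensus results for asynchronous discrete-time variants can be found in~\cite{RF18,RF20}.

Section~\ref{sect:model} defines the dynamics and its solutions, Section~\ref{sect:anal} contains the three theorems, and Section~\ref{sect:outro} lists what remains open.

\section{Mathematical model}\label{sect:model}

Fix integers $1\le k<n$ and put
\[ m=k+1. \]
Agent $i\in\{1,\dots,n\}$ holds an opinion $x_i\in\real$. Its neighborhood $N_i$ consists of the $k$ other agents $j$ with the smallest values of $|x_j-x_i|$, ties being resolved in favor of lower indices. The dynamics is
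\begin{equation}\label{eq:model}
\dot x_i=F_i(x):=\sum_{j\in N_i}(x_j-x_i).
\end{equation}
A locally absolutely continuous $x:[0,\infty)\to\real^n$ is a \emph{Carath\'eodory solution} if \eqref{eq:model} holds almost everywhere. It is a \emph{Krasovskii solution} if, almost everywhere,
\[ \dot x\in\mathcal K(x):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{F(x'):|x'-x|<\delta\}. \]
The semi-classical solutions of~\cite{CFR} are Carath\'eodory solutions, and these in turn are Krasovskii solutions. All relations involving time derivatives are understood to hold almost everywhere. We shall use that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

A \emph{window} of agent $i$ is a set $W$ of $m$ agents that minimizes $\sum_{j\in W}(x_j-x_i)^2$. The set $N_i\cup\{i\}$ is one, and windows at states close enough to $x$ are also windows at $x$. Krasovskii solutions therefore satisfy
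\begin{equation}\label{eq:window}
\dot x_i=-mx_i+\sum_j\theta_{ij}x_j,
\end{equation}
where $(\theta_{ij})_j$ is a convex combination of indicator vectors of windows of $i$. For Carath\'eodory solutions it is the indicator vector of a single window. Our convergence proofs use only these descriptions, which are unaffected by relabeling the agents and by translating, scaling or reflecting the opinion axis.

As in~\cite{CFPR,FR}, solutions can be constructed by selecting an interaction graph through a finite procedure. On the line, the following procedure works for all $k$.

\begin{proposition}[Existence]
For all $1\le k<n$, a Carath\'eodory solution issues from every $x^0\in\real^n$.
\end{proposition}
\begin{proof}
Gather the agents with equal initial opinions into groups, and consider states near $x^0$ in which each group $g$ has a common opinion $y_g$. The members of $g$ then have a common velocity. This velocity is a linear function of the state, unless a group $l$ on the left and a group $r$ on the right compete at $x^0$ for the last places in the window of $g$. In that case we call $g$ \emph{tied}. The form $s_g=2y_g-y_l-y_r$ then vanishes at $x^0$, and the velocity is given by linear forms $F_g^\pm$ where $\pm s_g>0$, with $J_g:=F_g^+(x^0)-F_g^-(x^0)>0$.

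Assign a sign to each tied group and solve the corresponding linear system from $x^0$. If some $s_g(t)$ fails to have strictly the assigned sign for all small $t>0$, reverse the sign of one such group and repeat. Suppose that this never stops. Eventually, only groups that are reversed infinitely often are reversed. Among those with largest $J_g$, let $g$ be the leftmost. We have $\dot s_g(0)\ge0$ just before a reversal of $g$ from $-$ to $+$, and $\dot s_g(0)\le0$ just before its next reversal. Between these two assignments, however, $\dot y_g(0)$ increases by $J_g$, while $\dot y_r(0)$ changes by at most $J_g$ and $\dot y_l(0)$ by less than $J_g$. Thus $\dot s_g(0)$ strictly increases, a contradiction.

The final assignment yields a local solution. Solutions are bounded, because the extreme opinions move inwards, and hence Lipschitz. A solution on a bounded interval can therefore be prolonged, so a maximal solution is global. \qed
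\end{proof}

\section{Analysis}\label{sect:anal}

We start with a family of equilibria that explains the ratio $8/3$. We then prove the two convergence theorems, and finally construct the oscillating solution.

\subsection{Equilibria}\label{sect:eq}

Following~\cite{CFR}, a state is a \emph{clusterization} if each of its opinions is shared by at least $m$ agents. Clusterizations are zeros of $F$, but there are others. Let $s$ be an integer with $m/3<s<m/2$. Place at least $m$ agents at each of $0$ and $1$, and $s$ agents at each of $s/m$ and $1-s/m$. A window of an agent at $s/m$ contains both inner groups and $m-2s$ agents at $0$. Its opinions add up to $s$, so this agent is at rest. By symmetry, the state is a zero of $F$. The case $m=5$, $s=2$ appears in~\cite{CFR}.

Taking $s=\lfloor m/3\rfloor+1$, we see that such equilibria exist whenever $k\ge6$ and $n\ge\frac83m+2$. They are not clusterizations and have no agent at the midpoint. Hence the description of the limits in Theorem~\ref{thm:conv} below fails in this range, even for constant classical solutions.

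\subsection{Dynamical properties}

The first lemma extends the order preservation of~\cite{CFR} to Krasovskii solutions. Its second part uses the monotonicity of the lowest opinion, as is customary for bounded confidence models~\cite{BHT}.

\begin{lemma}[Order and extreme agents]\label{lem:order}
Along a Krasovskii solution, a strict inequality $x_i<x_j$ persists forever. Hence the agents can be relabeled so that $x_1\le\dots\le x_n$ at all times. The solution is bounded and Lipschitz, the first $m$ opinions have a common limit, and so do the last $m$.
\end{lemma}
\begin{proof}
Let $x_i<x_j$, and let $W$ and $W'$ be windows of $i$ and $j$. Adding the two inequalities that express their minimality gives $\sum_{l\in W}x_l\le\sum_{l\in W'}x_l$. By \eqref{eq:window}, $\dot x_j-\dot x_i\ge-m(x_j-x_i)$, so the difference stays positive. After relabeling,
\[ \dot x_1=\sum_{j\le m}(x_j-x_1)\ge x_m-x_1\ge0, \]
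and likewise $\dot x_n\le0$. So $x$ is bounded and Lipschitz, and $x_1$ converges. The function $x_m-x_1$ is integrable and Lipschitz, and thus tends to zero. The last $m$ agents are treated by reflection. \qed
\end{proof}

We keep this labeling until Section~\ref{sect:osc}. The next lemma is an instance of the invariance principle for perturbed differential inclusions (compare~\cite{BHS}), and we prove it directly. Below, $o(1)$ denotes a term that vanishes as $t\to\infty$.

\begin{lemma}[Mutually interacting agents]\label{lem:grad}
Let $d<m$, let $(\gamma_h)$ be a finite family of reals, and let $0\le e(t)\to0$. Suppose that $z:[0,\infty)\to\real^d$ is bounded and Lipschitz and satisfies, for large $t$,
\[ \dot z_i=-mz_i+\sum_{j=1}^d z_j+\sum_h\theta_{ih}\gamma_h+o(1), \]
where $\theta_{ih}=1$ if $\gamma_h<2z_i-e$ and $\theta_{ih}=0$ if $\gamma_h>2z_i+e$. Then $z$ converges.
\end{lemma}
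\begin{proof}
Let $\Gamma$ be the set of the numbers $\gamma_h/2$, and define
\[ E(z)=\frac m2\sum_i z_i^2-\frac12\Big(\sum_i z_i\Big)^2-\sum_{i,h}\gamma_h\max\{z_i-\gamma_h/2,0\}. \]
Call a point $z$ \emph{critical} if, for each $i$, either $z_i\in\Gamma$ or $\partial_iE(z)=0$. There are finitely many critical points, because all principal submatrices of the $d\times d$ matrix $mI-\mathbf1\mathbf1^\top$ are invertible.

If $t_\nu\to\infty$, a subsequence of $z(t_\nu+\cdot)$ converges locally uniformly to a Lipschitz function $\zeta$. On the open set of times where $\zeta_i\notin\Gamma$ we have $\dot\zeta_i=-\partial_iE(\zeta)$, and on its complement $\dot\zeta_i=0$. Hence $\frac{d}{dt}E(\zeta)=-|\dot\zeta|^2$. In particular, if $E(\zeta(\tau))\ge E(\zeta(0))$ for some $\tau>0$, then $\zeta$ is constant on $[0,\tau]$ and $\zeta(0)$ is critical.

Suppose that $E(z(t))$ has no limit. Choose $a<b$ strictly between its lower and upper limits, with $a$ not the value of $E$ at a critical point. There are times $t_\nu\to\infty$ at which $E(z)=a$ and after which $E(z)\ge a$ until the level $b$ is reached. This takes at least a fixed time $\tau>0$, since $E(z(t))$ is Lipschitz. We obtain a critical point with value $a$, a contradiction.

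So $E(z(t))$ converges, and every $\omega$-limit point of $z$ is critical. The $\omega$-limit set is connected and finite, hence a single point. \qed
\end{proof}

\begin{theorem}[Convergence below $8/3$]\label{thm:conv}
If $n<\frac83(k+1)$, every Krasovskii solution of \eqref{eq:model} converges. Either the limit is a clusterization with at most two distinct opinions, or one of its opinions is the midpoint of the smallest and the largest.
\end{theorem}
\begin{proof}
If the two limits in Lemma~\ref{lem:order} coincide, we have consensus. Otherwise normalize them to $0$ and $1$. Call an agent \emph{active} if its opinion tends to neither $0$ nor $1$, and let $y_1\le\dots\le y_r$ be the active opinions. Since $r\le n-2m$,
\begin{equation}\label{eq:r}
3r<2m.
\end{equation}
If $r=0$, the solution converges to two clusters. Assume $r\ge1$.

Let $e(t)\to0$ bound the distances of the inactive agents from their limits. For large $t$, the active opinions lie strictly between those tending to $0$ and those tending to $1$. Suppose that $y_i<\frac12-e$. The agents tending to $0$ are at least $m$ in number, and their distances from $y_i$ lie in $[y_i-e,y_i+e]$. A window of this agent thus contains no agent tending to $1$ and, as $r<m$, some agent tending to $0$. Therefore, whenever $y_i<\frac12-e$,
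\begin{equation}\label{eq:active}
\dot y_i=-my_i+\sum_{j=1}^r\theta_{ij}y_j+o(1),\qquad
\theta_{ij}=\begin{cases}1&\text{if }y_j<2y_i-e,\\0&\text{if }y_j>2y_i+e.\end{cases}
\end{equation}
In particular, $\theta_{ij}y_j\le2y_i+o(1)$ for all $j$, and $\theta_{ij}y_j\le y_i+o(1)$ for $j\le i$. The mirror statements hold for the variables $1-y_i$. We are free to replace $e$ by a larger function that tends to zero.

We shall use the following comparison principle, in which $u$ is Lipschitz, $\lambda>0$ and $a<b$.
\begin{quote}
$(*)$ If $\dot u\le-\lambda(u-a)+o(1)$ whenever $u<b-e$, and if $\liminf u<b$, then $\limsup u\le a$.
\end{quote}
Indeed, at large times $\dot u$ is bounded above by a negative constant while $u$ is in any given compact subinterval of $(a,b)$.

\smallskip\noindent\emph{Step 1: some agents tend to the midpoint.}
Let
\[ L=\{i:\liminf y_i<\tfrac12\},\qquad R=\{i:\limsup y_i>\tfrac12\}. \]
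These are an initial and a final segment of $\{1,\dots,r\}$. Denote their sizes by $\ell$ and $\rho$. By \eqref{eq:active}, when $y_i<\frac12-e$,
\[ \dot y_i\le-my_i+iy_i+2(r-i)y_i+o(1)=-(m-2r+i)y_i+o(1). \]
If $i\in L$ and $i>2r-m$, then $(*)$ gives $y_i\to0$, which is excluded. By reflection and \eqref{eq:r},
\begin{equation}\label{eq:sizes}
\ell,\rho\le\max\{0,2r-m\}<\frac r2<\frac m3<m-r.
\end{equation}
So $L$ and $R$ are disjoint, and the other $c=r-\ell-\rho\ge1$ active agents tend to $\frac12$. It remains to prove that the agents in $L$ and $R$ converge. By reflection we may assume $\ell\ge\rho$, and then also $\ell\ge1$.

\smallskip\noindent\emph{Step 2: bounds on $L$ and $R$.}
Enlarge $e$ so that $y_j\ge\frac12-e$ for $j\notin L$. When $y_1<\frac14-e$, only indices in $L$ contribute to \eqref{eq:active} for $i=1$, and so $\dot y_1\le-(m-2\ell)y_1+o(1)$. Since $2\ell<m$ and $y_1$ does not tend to $0$, $(*)$ gives $\liminf y_1\ge\frac14$.

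Set $p=m-\ell-2\rho$ and $q=m-2\ell-\rho$. By \eqref{eq:sizes}, both $p-c=m-r-\rho$ and $q-c=m-r-\ell$ are positive. When $y_\ell<\frac12-e$, \eqref{eq:active} gives $\dot y_\ell\le-py_\ell+c/2+o(1)$. Applying $(*)$, and arguing in the same way for $R$, we get
\begin{equation}\label{eq:bounds}
\begin{aligned}
\tfrac14\le\liminf y_i&\le\limsup y_i\le\frac c{2p}<\tfrac12&&(i\in L),\\
\tfrac14\le\liminf(1-y_j)&\le\limsup(1-y_j)\le\frac c{2q}<\tfrac12&&(j\in R).
\end{aligned}
\end{equation}
Thus, for all large times, \eqref{eq:active} applies to every $i\in L$, with $\theta_{ij}=1$ for all $j\in L$. The mirror statement holds for $R$.

\smallskip\noindent\emph{Step 3: $L$ eventually ignores $R$.}
We claim that
\begin{equation}\label{eq:key}
\frac cp+\frac c{2q}<1.
\end{equation}
We know that $p\ge q>c$ and $p+q-3c=2m-3r>0$. If $q\ge3c/2$, then $p\ge(p+q)/2>3c/2$ and the claim follows. If $c<q<3c/2$, the left-hand side is smaller than $c/(3c-q)+c/(2q)$. This expression is convex in $q$ and equals $1$ at both $q=c$ and $q=3c/2$, which proves the claim.

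By \eqref{eq:bounds} and \eqref{eq:key}, $2\limsup y_i<\liminf y_j$ for $i\in L$ and $j\in R$. Hence $\theta_{ij}=0$ for these pairs at large times.

\smallskip\noindent\emph{Step 4: convergence.}
By Steps 2 and 3, the vector $(y_i)_{i\in L}$ satisfies the assumptions of Lemma~\ref{lem:grad}, with $c$ numbers $\gamma_h$ equal to $\frac12$. It therefore converges. Now all active agents outside $R$ converge. Lemma~\ref{lem:grad} then applies to $(1-y_j)_{j\in R}$, with $\gamma_h=\lim(1-y_h)$ for $h\notin R$. \qed
\end{proof}

\subsection{Special case $k=2$}

The proof for $k=1$ in~\cite{CFR} uses that components of the interaction graph never reconnect, which is no longer true in general for larger $k$. The following asymptotic substitute holds for every $k$.

\begin{lemma}[Persistence of clusters]\label{lem:cluster}
Suppose that $\liminf(x_{l+k}-x_l)=0$ along a Krasovskii solution. Then $l,\dots,l+k$ belong to a set $Q$ of consecutive agents that have a common limit and whose distance from all other agents is eventually bounded away from zero.
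\end{lemma}
\begin{proof}
Among the $\omega$-limit points $\bar x$ with $\bar x_l=\bar x_{l+k}$, choose one for which $Q=\{j:\bar x_j=\bar x_l\}$ has the most elements. Let $D(t)$ be the diameter of the opinions in $Q$. There is $\delta>0$ such that, at all large times with $D\le\delta$, the other agents are farther than $2\delta$ from $Q$. Otherwise, compactness would give an $\omega$-limit point with a larger set $Q$.

At such times the windows of the members of $Q$ are contained in $Q$, so the interval spanned by $Q$ can only shrink. Starting from a large time with $D<\delta$, these intervals are therefore nested forever. Since $\liminf D=0$, they shrink to a point. \qed
\end{proof}

\begin{theorem}[Two neighbors]\label{thm:two}
If $k=2$, every Carath\'eodory solution of \eqref{eq:model} converges. In the limit, the extreme agents belong to clusters of at least three agents, and the agents lying between two consecutive such clusters divide the interval between them into equal parts.
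\end{theorem}
\begin{proof}
Call an agent \emph{settled} if it belongs to a set $Q$ as in Lemma~\ref{lem:cluster}. Settled agents converge, their velocities tend to zero, and they include the first three and the last three agents. Let $p+1,\dots,q-1$ be a maximal run of unsettled agents. Write $g_i=x_{i+1}-x_i$ and $v_i=\dot x_i$. All statements below refer to large times. There is $\delta>0$ such that
\[ g_p\ge\delta,\qquad g_{q-1}\ge\delta,\qquad g_{i-2}+g_{i-1}\ge\delta\quad(p<i<q). \]

The velocity of an agent $i$ with $p<i\le q$ is produced by a window of one of the forms $\{i-2,i-1,i\}$, $\{i-1,i,i+1\}$, $\{i,i+1,i+2\}$. It equals, respectively,
\[ -2g_{i-1}-g_{i-2},\qquad g_i-g_{i-1},\qquad 2g_i+g_{i+1}. \]
In the first case we say that $i$ \emph{looks left}. Set $s_i=g_i-g_{i-1}-g_{i-2}$. Looking left requires $s_i\ge0$ and is forced when $s_i>0$. Since $g_q\to0$, agent $q$ does not look left. The second case requires $g_{i-1}\le g_i+g_{i+1}$, so that
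\begin{equation}\label{eq:notleft}
v_i\ge-\min\{g_{i-1},g_{i+1}\}\quad\text{if $i$ does not look left.}
\end{equation}

Let $p<i<q$ and $u_i=g_{i-1}+v_{i-2}$. When $i$ looks left,
\[ \dot s_i=v_{i+1}-2v_i+v_{i-2}=v_{i+1}+3g_{i-1}+2g_{i-2}+u_i. \]
We always have $v_{i+1}\ge-2g_i-g_{i-1}$, and $v_{i+1}\ge-g_i$ if $i+1$ does not look left. Hence, when $i$ looks left,
\begin{equation}\label{eq:s}
\dot s_i\ge\begin{cases}-2s_i+u_i&\text{in any case,}\\-2s_i+u_i+\delta&\text{if $i+1$ does not look left.}\end{cases}
\end{equation}

We shall prove the following property for each $i$ in the run.
\begin{quote}
$P(i)$: eventually $s_i\le0$, and at almost every large time at which $i$ looks left, so does $i+1$.
\end{quote}
It suffices to check two conditions:
\[ \text{(a) } u_i\ge-o(1);\qquad\text{(b) } \dot s_i\ge-2s_i\text{ whenever }s_i>0. \]
Indeed, by (b), if $s_i$ were positive at a large time it would stay positive. Then $v_i\le-\delta$ forever, contradicting boundedness. So $s_i\le0$, and $s_i=\dot s_i=0$ at almost every time at which $i$ looks left. By (a) and \eqref{eq:s}, agent $i+1$ must then look left too. Note that $u_i\ge0$ implies both (a) and (b).

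First, $u_{p+1}=g_p+v_{p-1}\ge\delta-o(1)$, so $P(p+1)$ holds. Moreover, \eqref{eq:s} now excludes $s_{p+1}=\dot s_{p+1}=0$ while $p+1$ looks left. Thus $p+1$ almost never looks left.

Second, $P(i)$ implies $P(i+2)$ if $i+2<q$, because it implies $u_{i+2}=g_{i+1}+v_i\ge0$. If $i$ does not look left, this inequality follows from \eqref{eq:notleft}. If it does, so does $i+1$, and $g_{i+1}\ge g_i+g_{i-1}\ge2g_{i-1}+g_{i-2}=-v_i$.

Third, we prove $P(p+2)$ if $p+2<q$. Condition (a) holds because $v_p\to0$. By \eqref{eq:s}, condition (b) follows if we show that $s_{p+2}\le0$ at almost every time at which $p+3$ looks left. There is nothing to prove if $p+3=q$. Otherwise $P(p+3)$ holds, so at those times $s_{p+3}=\dot s_{p+3}=0$, and \eqref{eq:s} gives $u_{p+3}\le0$. Using \eqref{eq:notleft} for agent $p+1$, we obtain $g_{p+2}\le-v_{p+1}\le g_p$, whence $s_{p+2}\le0$.

Thus $P(i)$ holds throughout the run. Since $q$ does not look left, downward induction shows that the agents of the run almost never do. By reflection, the third case is excluded as well. Therefore, eventually,
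\[ \dot x_i=x_{i-1}-2x_i+x_{i+1}\qquad(p<i<q). \]
This linear system has a negative definite matrix and convergent inputs $x_p$ and $x_q$. Its solution converges to the equally spaced configuration between their limits. \qed
\end{proof}

\subsection{Persistent oscillations above the threshold}\label{sect:osc}

We now perturb the equilibria of Section~\ref{sect:eq}, with $s$ close to $m/3$, by adding a bounded number of agents. Two groups $G$ and $H$ will form a negative feedback loop. When the large group $H$ rises, it lifts the small group $G$. This makes $G$ acquire more neighbors on its right and rise further, until it enters the window of $H$ and pulls $H$ down. The reverse sequence then follows. The other small groups provide the neighbors that $G$ acquires and keep them in place.

\begin{theorem}[Optimality for Krasovskii solutions]\label{thm:osc}
There is an absolute constant $C$ such that, for all $k\ge C$ and $n\ge\frac83k+C$, dynamics \eqref{eq:model} has a Krasovskii solution that does not converge.
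\end{theorem}
\begin{proof}
Let $K$ be an integer and $m\ge K^2$. All constants implied by $O(\cdot)$ are absolute, and $K$ is fixed large enough in terms of them. Put $\eta=1/K$, so that $K/m\le\eta$.

\smallskip\noindent\emph{Step 1: the groups.}
Place at least $m$ agents at each of $0$ and $3$, where they stay. The other agents form groups with a common opinion. A \emph{lower} group $X$ has opinion $1+2K\xi_X/m$, and an \emph{upper} group $X$ has opinion $2+2K\xi_X/m$. The tables give the initial values $c_X$ of the coordinates $\xi_X$, together with weights $w_X$.
\[
\begin{array}{c|ccccccc}
\text{lower}&G&A_1&A_2&A_3&A_4&A_5&A_6\\\hline
c_X&\ 204\ &\ 704\ &\ 768\ &\ 832\ &\ 896\ &\ 3328\ &\ 14000\\
w_X&18&259&32&32&976&5248&-
\end{array}
\]
\[
\begin{array}{c|ccccccccccc}
\text{upper}&H&B_1&B_2&B_3&B_4&B_5&B_6&B_7&B_8&B_9&B_{10}\\\hline
c_X&\,100\,&\,352\,&\,368\,&\,384\,&\,400\,&\,416\,&\,432\,&\,448\,&\,1408\,&\,1664\,&\,6656\\
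w_X&-&8&8&8&8&8&8&8&540&128&13104
\end{array}
\]
The groups $A_6$ and $H$ are \emph{heavy}. Every other group $X$ is \emph{light} and has $|X|=Kw_X$ members. Let $a$ and $b$ be the total numbers of agents in lower and upper groups. We choose $|A_6|$ and $|H|$ by rounding to integers the solution of the linear system
\begin{equation}\label{eq:heavy}
a+2|H|-m=2K(172-4700),\qquad m-2a-b=2K(91-4700).
\end{equation}
Both sizes are $m/3+O(K)$, and in particular $a+b<m$. The construction needs $\frac83m+O(K)$ agents, and any further agents are placed at $0$.

\smallskip\noindent\emph{Step 2: the equations.}
We work in the region where
\begin{equation}\label{eq:region}
|\xi_X|<15000\ \ (\text{all }X),\quad 2\xi_X>\xi_H\ \ (X\text{ lower}),\quad 2\xi_X<\xi_{A_6}\ \ (X\text{ upper}).
\end{equation}
For a group $X$ and a light group $Y$ on the opposite side, put $\theta_{XY}=1$ if $2\xi_X>\xi_Y$ and $\theta_{XY}=0$ if $2\xi_X<\xi_Y$. The window of a lower group $X$ contains all lower groups, the group $H$, and the groups $Y$ with $\theta_{XY}=1$, and is completed by agents at $0$. The window of an upper group $X$ contains all groups except those $Y$ with $\theta_{XY}=1$, and is completed by agents at $3$. Let a prime denote differentiation with respect to $mt$. In the absence of ties, \eqref{eq:model} reads
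\begin{align*}
\xi_X'&=-\xi_X+\frac{a+2|H|-m}{2K}+\sum_{Z\text{ lower or }H}\frac{|Z|}m\xi_Z+\sum_Y\theta_{XY}w_Y\Big(1+\frac{K\xi_Y}m\Big),\\
\xi_X'&=-\xi_X+\frac{m-2a-b}{2K}+\sum_{\text{all }Z}\frac{|Z|}m\xi_Z+\sum_Y\theta_{XY}w_Y\Big(1-\frac{K\xi_Y}m\Big)
\end{align*}
for lower and upper $X$, respectively. Set $\sigma=(\xi_{A_6}+\xi_H)/3-4700$. By \eqref{eq:heavy}, these exact equations have the form
\begin{equation}\label{eq:scaled}
\xi_X'=-\xi_X+\sigma+\beta_X+\sum_Y\theta_{XY}w_Y+O(\eta),
\end{equation}
where $\beta_X=172$ for lower groups and $\beta_X=91$ for upper groups.

\smallskip\noindent\emph{Step 3: a candidate trajectory.}
Call $A_i$ and $B_i$ \emph{odd} or \emph{even} according to the parity of $i$. Each odd group will slide along a tie: we impose $\xi_X=\xi_Y/2$ for the following pairs, and call $Y$ the \emph{parent} of $X$.
\[
\begin{array}{c|cccccccc}
X&\ A_1\ &\ A_3\ &\ A_5\ &\ B_1\ &\ B_3\ &\ B_5\ &\ B_7\ &\ B_9\\\hline
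Y&B_8&B_9&B_{10}&A_1&A_2&A_3&A_4&A_5
\end{array}
\]
The initial values satisfy these relations. Every chain of parents ends at an even group, the longest being $B_5,A_3,B_9,A_5,B_{10}$.

The other groups follow the exact equations of Step 2 with prescribed coefficients $\theta_{XY}$. For an even group $X$, these coefficients are frozen at their initial values. The weights were chosen so that $\beta_X+\sum_Y\theta_{XY}w_Y=c_X$. Indeed, on the lower side, $172+7\cdot8=228$, and adding $540,128,13104$ in turn gives $768,896,14000$. On the upper side, $91+18=109$, and adding $259,32,32,976,5248$ in turn gives $368,400,432,1408,6656$.

For $G$ and $H$, the coefficients depend on a \emph{mode} $(j,h)\in\{0,\dots,7\}\times\{0,1\}$. We set $\theta_{GB_i}=1$ for $i\le j$ and $\theta_{HG}=h$, and all their other coefficients are zero. Thus
\begin{equation}\label{eq:modes}
\begin{aligned}
\xi_G'&=-\xi_G+172+8j+\sigma+O(\eta),\\
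\xi_H'&=-\xi_H+91+18h+\sigma+O(\eta),\\
\xi_X'&=-\xi_X+c_X+\lambda_X\sigma+O(\eta)\qquad(X\ne G,H).
\end{aligned}
\end{equation}
Here $\lambda_X=1$ for even groups, and for an odd group $\lambda_X$ is half the value for its parent.

The following bounds hold however the mode is switched. Let $M\eta$ bound the error terms in \eqref{eq:modes}. On the rectangle
\[ |\xi_{A_6}-14000|\le9+4M\eta,\qquad|\xi_H-100|\le18+4M\eta \]
we have $|\sigma|\le9+\frac83M\eta$, so the velocity points inwards on its sides and the rectangle is invariant. Define $z$ by $z'=\sigma-z$ and $z(0)=0$. Then
\begin{equation}\label{eq:box}
\begin{gathered}
|\sigma|,|z|\le9+O(\eta),\qquad|\xi_G-200|\le37+O(\eta),\\
\xi_X=c_X+\lambda_Xz+O(\eta)\quad(X\ne G,H).
\end{gathered}
\end{equation}
These estimates keep the trajectory away from the boundary of \eqref{eq:region}, so they remain valid. Consecutive values $c_X$ differ by at least $16$ and $0<\lambda_X\le1$, so the groups on each side keep their strict order.

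The values $\xi_Y/2$ for light $Y$ are of three kinds: the coordinates of the odd groups, the values $\xi_{B_i}/2<\xi_{A_1}$ with $i\le7$, and the value $\xi_G/2<\xi_{B_1}$. Consequently, apart from the eight imposed ties, the only differences $2\xi_X-\xi_Y$ that can vanish are
\[ s_i=2\xi_G-\xi_{B_i}\quad(1\le i\le7),\qquad s_H=2\xi_H-\xi_G. \]
We have $s_1>\dots>s_7$. As $c_{B_i}=336+16i$ for $i\le7$, \eqref{eq:modes} yields
\begin{align}
s_i'&=-s_i+8+16(j-i)+(2-\lambda_{B_i})\sigma+O(\eta),\label{eq:si}\\
s_H'&=-s_H+10+36h-8j+\sigma+O(\eta).\label{eq:sH}
\end{align}

\smallskip\noindent\emph{Step 4: the switching rule.}
We want $j$ to be the number of positive $s_i$, and $h$ to equal $1$ exactly when $s_H>0$. The initial mode is thus $(4,0)$. Whenever some $s_i$ reaches zero from below (above), we increase (decrease) $j$ by one. Whenever $s_H$ reaches zero, we replace $h$ by $1-h$.

When one of these functions reaches zero from below, its left derivative is nonnegative. The switch raises this derivative by $16+O(\eta)$ in the case of $s_i$. In the case of $s_H$ it raises it by at least $28-O(\eta)$, even if $j$ changes at the same instant. So the function becomes positive immediately. The same argument applies from above. Hence the mode agrees with the signs between switches.

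By \eqref{eq:si}, an upward switch of $s_i$ requires $(2-\lambda_{B_i})\sigma\ge8-O(\eta)$, and hence $\sigma>3$. Likewise, a downward switch requires $\sigma<-3$. Since $\sigma$ is Lipschitz, $j$ changes finitely often in bounded time. By \eqref{eq:sH}, an upward switch of $s_H$ requires $\sigma\ge8j-10-O(\eta)$, and a downward one requires $\sigma\le8j-46+O(\eta)$. In view of \eqref{eq:box}, $h$ changes at most once while $j$ is constant. Therefore switching times do not accumulate, and the trajectory is defined for all times.

\smallskip\noindent\emph{Step 5: the trajectory is a Krasovskii solution.}
Fix a time that is not a switching time. By Steps 3 and 4, the groups that are not odd move according to $F$. Let $X$ be odd with parent $Y$. The two velocities \eqref{eq:scaled} corresponding to $\theta_{XY}=0$ and $\theta_{XY}=1$ are
\[ -\xi_X+c^-+\sigma+O(\eta)\qquad\text{and}\qquad-\xi_X+c^++\sigma+O(\eta). \]
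Here $c^-$ and $c^+$ are the entries adjacent to $c_X$ in the tables, except that $c^-=228$ for $A_1$ and $c^-=109$ for $B_1$. We have $c^-+16\le c_X\le c^+-16$ and $|(1-\lambda_X)\sigma|\le9+O(\eta)$. Hence the actual velocity \eqref{eq:modes} of $X$ lies between these two.

The eight forms $2\xi_X-\xi_Y$ are linearly independent, because the parent relation has no cycle. All $2^8$ combinations of their signs therefore occur at states arbitrarily close to the current one. The convex hull of the corresponding limits of $F$ is the product of the eight velocity intervals, the other velocities being fixed. It contains $\dot x$, and so $\dot x\in\mathcal K(x)$.

\smallskip\noindent\emph{Step 6: the trajectory does not converge.}
Suppose that $j$ is eventually constant. Then so is $h$, and \eqref{eq:modes} gives $3\sigma'=-\sigma+18h-9+O(\eta)$. Hence $\sigma=18h-9+O(\eta)$ at large times.

Let $h=1$. If $j<7$, then \eqref{eq:si} gives $s_{j+1}'\ge-s_{j+1}+1-O(\eta)$, so $s_{j+1}$ cannot remain negative. If $j=7$, then \eqref{eq:sH} gives $s_H'=-s_H-1+O(\eta)$, so $s_H$ cannot remain positive.

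Let $h=0$. If $j>0$, then $s_j'\le-s_j-1+O(\eta)$, so $s_j$ cannot remain positive. If $j=0$, then $s_H'=-s_H+1+O(\eta)$, so $s_H$ cannot remain negative.

Every case is contradictory, so some $s_i$ switches infinitely often in both directions. By Step 4, each of the inequalities $\sigma>3$ and $\sigma<-3$ holds at arbitrarily large times. \qed
\end{proof}

\section{Conclusion}\label{sect:outro}

Let $n^*(k)$ be the smallest number of agents for which \eqref{eq:model} has a non-convergent Krasovskii solution. Theorems~\ref{thm:conv} and~\ref{thm:osc} show that
\[ \tfrac83(k+1)\le n^*(k)\le\tfrac83k+O(1)\qquad\text{as }k\to\infty. \]
Guaranteed consensus is thus lost at about $2k$ agents, whereas guaranteed convergence of these solutions survives until about $\frac83k$.

The oscillation constructed here relies on sliding along repelling ties, and its amplitude is of order $1/k$ relative to the range of opinions. We have not determined whether Carath\'eodory solutions, or solutions from generic initial conditions, keep converging up to a larger ratio $n/k$. We also leave open whether Theorem~\ref{thm:two} extends to Krasovskii solutions, or to $k=3$.

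\end{document}
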